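# Unequal time horizons and an efficiency transition in a minority game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the repeated minority game of $N$ rational agents who see the daily attendance, use a common strategy, and have different, privately known time horizons. Discount rates are drawn independently from a fixed continuous distribution on a compact positive interval, scaled so that the median agent has a half-life of $H$ days. For large $N$, and equilibria in which the gain from cheating tends to zero, there is a sharp transition at $H=\log_2\log_2N$. Above it, exactly one efficient outcome is attainable: the impatient half of the agents wins for $H$ days, and the patient half ever after. An agent with $r$ times the median rate then gets $\max(2^{-r},1-2^{-r})$. Below the transition no efficient outcome is attainable, and for $H\ll\log\log N$ every pay-off tends to $1/2$. For $H\gg\log\log N$, every waste-free, incentive-compatible division of the winning days is approached, in pay-offs, by exact equilibria with credible threats.

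## I. Introduction

In the minority game [1], each of $N=2M+1$ agents chooses daily between two restaurants A and B. Those in the less crowded one get a pay-off 1, and the others 0. Sasidevan and Dhar [2] asked how well fully rational agents can do in this game, if they use probabilistic strategies and discount the future with a parameter $\lambda$. They observed that Nash equilibrium allows *trapping states*, in which the same agents lose for ever, and introduced co-action equilibrium to exclude these. Later, Rajpal and Dhar [3] showed that agents with long memory can reach a fair cycle with $M$ winners every day.

These works give all agents the same $\lambda$. The average pay-off is then at most $M/N<1/2$, while random choice already gives $1/2-O(N^{-1/2})$. The possible gain therefore vanishes for large $N$. The case of unequal horizons was left open in [2]. Its difficulty is that the attendance does not tell an agent what kinds of people share her restaurant.

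In this paper we treat that case for large $N$, with unrestricted memory and a continuous distribution of horizons. The gain is now of order one, since impatient agents can borrow winning days from patient ones. The problem is to enforce repayment. An anonymous debtor can secure half of the days by tossing a coin, unless the others can hold her in a trapping state. We show that setting a trap takes about $\log_2\log_2N$ days, and that in the efficient outcome repayment begins after one median half-life. The transition occurs where these two times are equal.

The idea of trading pay-offs across time is due to Lehrer and Pauzner [4], who treated two players with known discount factors. Chen and Takahashi [5] proved a folk theorem for several players, again with known factors. Maor and Solan [6] studied grim-trigger cooperation between two players whose factors are private. Renault, Scarlatti and Scarsini [7] proved a folk theorem for the undiscounted minority game. We know of no earlier determination of the efficient outcome, or of the horizon it requires, for a large anonymous population with private horizons.

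The paper is arranged as follows. Section II recalls what we need about the game with a common horizon. Section III defines the model and states the results. In Sec. IV we bound the time needed to set a trap, and in Sec. V we apply this to short horizons. Section VI identifies the efficient outcome, and Sec. VII attains it above the transition. Section VIII constructs exact equilibria for long horizons. Section IX is a summary.

## II. The game with a common horizon

If everybody tosses a fair coin, an agent wins with probability
$$W_{rand}=\tfrac12-\tbinom{2M}{M}2^{-N},$$
whatever she does. Thus coin tossing is a Nash equilibrium of the one-day game. So is any split $M:(M+1)$.

We call an agent *trapped* on a given day if the other $2M$ agents split $M:M$. She then loses in either restaurant. If she is not trapped, a coin toss wins with probability $1/2$.

A quick way to reach the split $M:(M+1)$ was found by Dhar, Sasidevan and Chakrabarti [8]. Let $W$ be a set of agents whose excess $e=|W|-M$ is known. In a *balancing step*, one takes a group of known size $n\ge|e|$, inside $W$ if $e>0$ and outside if $e<0$. Each member moves across with probability $|e|/n$.

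The number of movers is binomial, with mean and mode $|e|$. By Chebyshev's inequality, the new excess $e'$ satisfies
$$\mathbb E\,e'^2\le|e|,\qquad \mathrm{Prob}(e'=0)\ge\frac1{7\sqrt{|e|}}\quad(e\ne0).\tag{1}$$
Put $\tau=\log_2\log_2N$. After $i$ steps,
$$\mathbb E|e_i|\le N^{2^{-i}},\qquad \mathrm{Prob}(e_i\neq0)\to0\ \text{ as } i-\tau\to\infty .\tag{2}$$
The first statement follows from Jensen's inequality. For the second, let $q_i=\mathrm{Prob}(e_i\ne0)$. For $i\ge\tau$, Markov's inequality gives $\mathrm{Prob}(1\le|e_i|\le4/q_i)\ge q_i/2$. Hence $q_{i+1}\le q_i-q_i^{3/2}/28$.

## III. The game with unequal horizons

### A. Agents and equilibria

Each agent has a rate $r$, known only to her. The rates are independent, with a known distribution $F$. Throughout, $F$ is fixed, has no atoms, has median 1, and has as its support an interval $I=[r_-,r_+]\subset(0,\infty)$.

An agent of rate $r$ maximizes
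$$\sum_{t\ge0}(1-\lambda)\lambda^t\,\mathrm{Prob}(\text{she wins on day }t),\qquad \lambda=2^{-r/H}.$$
The positive integer $H=H_N$ is the half-life of the median agent. Our control parameter is
$$h=\lim_{N\to\infty}H/\tau\in[0,\infty],$$
and we assume that this limit exists.

As in [2], all agents use the same strategy. It may depend on the agent's rate, her private random numbers, her past choices, and the whole attendance record. There are no names, messages or public random numbers. Almost surely no two agents have the same rate, so the premise of co-action, that several agents are in the same situation, does not apply. We therefore consider individual deviations.

Let $u_N(r)$ be the expected pay-off at rate $r$. A strategy is an *$\epsilon$-equilibrium* if no agent, of any rate in $I$, can gain more than $\epsilon$ by using another strategy. A function $u$ on $I$ is *attainable* if it is the uniform limit of $u_N$ along a sequence of $\epsilon_N$-equilibria with $N\to\infty$ and $\epsilon_N\to0$.

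An equilibrium is *exact* if $\epsilon=0$. It has *credible threats* if, after any record of probability zero, it prescribes a fixed sequence of Nash equilibria of the one-day game.

### B. Allocations

We measure time by $s=t/H$. A *schedule* $y(s)\in[0,1]$ gives the probability of winning at time $s$. Its value at rate $r$ is
$$U(r,y)=\int_0^\infty\rho(r,s)\,y(s)\,ds,\qquad \rho(r,s)=(r\ln2)\,2^{-rs}.$$

An *allocation* is a measurable family of schedules $x_r(s)$ with $\int x_r(s)\,dF(r)\le1/2$. It is *waste-free* if equality holds. It is *incentive-compatible, with pay-off $u$*, if $u$ is continuous and, for $F$-almost every $r'$,
$$U(r',x_{r'})=u(r'),\qquad U(r,x_{r'})\le u(r)\ \text{ for all } r\in I .$$

We call $u$ *efficient* if, for some weight $a(r)$ lying between two positive constants, $\int a\,u\,dF$ equals the maximum of $\int a(r)U(r,x_r)\,dF$ over all allocations. The comparison is thus with a planner who knows every rate and dictates every choice.

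### C. Results

**Theorem 1.** *The function*
$$u^*(r)=\max(2^{-r},\,1-2^{-r})$$
*is efficient, and no other efficient function is attainable for any $h$. It is attainable if $h>1$, and it is not attainable if $h<1$.*

Every rate except the median gets more than $1/2$. For example, $u^*(2)=3/4$ and $u^*(1/2)\approx0.71$. If $\ln r$ is spread uniformly over a wide interval, the average of $u^*$ is close to 1.

**Theorem 2.** *Every attainable $u$ satisfies*
$$u(r)\ge\tfrac12\left(1-2^{-r/h}\right),\qquad\int\left(u-\tfrac12\right)_+dF\le\frac{r_+}{2r_-}\,2^{-r_-/h}.$$
*In particular, $u\equiv1/2$ if $h=0$.*

**Theorem 3.** *Every attainable $u$ is the pay-off of an incentive-compatible allocation. Conversely, if $h=\infty$, the pay-off of every waste-free incentive-compatible allocation, including $u^*$, is a uniform limit of pay-offs of exact equilibria with credible threats.*

## IV. The time needed to set a trap

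We first show that no strategy is asymptotically faster than the balancing steps of Sec. II. This is an analogue of the Yao–Yao bound for interpolation search [9], with arbitrary sets in place of thresholds.

**Lemma 1.** *Fix $0<\gamma<1$. The probability that a marked agent is trapped on the $T$-th day tends to zero as $N\to\infty$, uniformly over $T\le(1-\gamma)\tau$, her strategy, and the common strategy of the others.*

*Proof.* Fix her rate and random numbers. Each other agent has a *seed*, consisting of her own rate and random numbers. These $2M$ seeds are independent and identically distributed.

Let $S_t$ be the set of seeds that go to A on the $t$-th day, and $z_t$ the number of seeds in it. Then $S_t$ is determined by $z_1,\dots,z_{t-1}$. Let $S_0$ be the whole space, and $z_0=2M$. We must bound $\mathrm{Prob}(z_T=M)$.

*Cells.* The sets $S_1,\dots,S_t$ cut the seed space into at most $2^t$ pieces of positive measure, called $t$-cells. A cell $c$ contains $n_c$ seeds. We write $\bar n_c$ for $2M$ times its measure, and put
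$$\chi_t=\sum_c(n_c-\bar n_c)^2/\bar n_c,\qquad \psi_t=\sum_c n_c/\bar n_c .$$
Given the counts of the $t$-cells, each cell splits binomially on the next day. Hence $\mathbb E\psi_{t+1}\le2\,\mathbb E\psi_t$ and $\mathbb E\chi_{t+1}\le\mathbb E\chi_t+\mathbb E\psi_t$. It follows that $\mathbb E\chi_t\le2^t$.

*Scales.* Choose $2<\theta<3$ with $(1-\gamma)\log_2\theta\le1-\gamma/2$. Define $m_j=m_0^{\theta^j}$, with $m_{T+1}=\sqrt N$. Then $\ln m_0$ is at least of order $(\ln N)^{\gamma/2}$, so any factor $e^{O(T^3)}$ is $m_0^{o(1)}$.

Put $\Xi=m_0^{(\theta-2)/8}$. With probability $1-o(1)$, we have $\chi_t\le\Xi^2$ for all $t\le T$. Suppose this holds, and that $z_T=M$.

Let $V_j$ be the space of linear relations among the indicators $1_{S_0},\dots,1_{S_T}$ that hold on all $T$-cells with $\bar n_c\ge m_j$. These $T+2$ spaces are nested. Their dimensions are at most $T$, since some cell has $\bar n_c\ge\sqrt N$. So $V_j=V_{j+1}$ for some $j\le T$.

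Call a day *new* if its indicator is not a linear combination of the earlier ones on the cells with $\bar n_c\ge m_j$. By Cramer's rule, on these cells
$$q\,1_{S_T}=\sum_{t\text{ new}}\alpha_t1_{S_t},$$
with integers $q\ne0$ and $\alpha_t$ of modulus at most $(T+1)!$. The remaining cells contain at most $2^{T+1}\Xi m_j=o(N)$ seeds. Therefore
$$\Big|qM-\sum_t\alpha_tz_t\Big|\le m_0^{o(1)}\,\Xi\,m_j .$$

Some $\alpha_t$ with $t\ge1$ is nonzero, since otherwise $z_T$ would be within $o(N)$ of $0$ or $2M$. Take the last such $t$. Allowing for all possible coefficients, we obtain two facts.

(i) $z_t$ lies in a set of at most $m_0^{o(1)}\Xi m_j$ integers, determined by $j$ and $z_1,\dots,z_{t-1}$.

(ii) On the $t$-cells with $\bar n_c\ge m_{j+1}$, the indicator $1_{S_t}$ is not a combination of the earlier ones.

Fact (ii) holds because $V_j=V_{j+1}$ and each $T$-cell lies in a $t$-cell at least as large.

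*Spreading.* Now fix $j$, $t$, and values $z_1,\dots,z_{t-1}$ for which (ii) holds. This fixes the $t$-cells. Their counts are multinomial, conditioned on these values.

By (ii) and Cramer's rule, there is an integer vector $w$, supported on the cells with $\bar n_c\ge m_{j+1}$, whose addition to the counts preserves $z_0,\dots,z_{t-1}$ and changes $z_t$. We can take $\|w\|_1\le(T+1)!$.

Take counts with $\chi_t\le\Xi^2$ and add $lw$, where $0\le l\le\sqrt{m_{j+1}}/(\Xi\|w\|_1)$. This makes at most $\sqrt{m_{j+1}}/\Xi$ unit changes. During them, each affected ratio $n_c/\bar n_c$ stays within $2\Xi/\sqrt{m_{j+1}}$ of 1. So the multinomial weight $\prod_c\bar n_c^{\,n_c}/n_c!$ falls by a factor of at most $e^4$.

Different $l$ give different values of $z_t$. Hence, for each integer $z$,
$$\mathrm{Prob}(z_t=z,\ \chi_t\le\Xi^2\mid z_1,\dots,z_{t-1})\le e^4\,\Xi\,\|w\|_1/\sqrt{m_{j+1}} .$$
Summing over the set in (i), and over $t$ and $j$, gives at most $m_0^{o(1)}\Xi^2m_0^{1-\theta/2}$. This tends to zero. ∎

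## V. Short horizons

**Lemma 2.** *Every attainable $u$ is the pay-off of an incentive-compatible allocation $x$ such that, for every $s_1<1/h$, almost every $r$ and all $s\geq 0$,*
$$\int_s^\infty\rho(r,\sigma)\left[x_r(\sigma)-\tfrac12\,1_{\sigma<s_1}\right]d\sigma\ge0 .\tag{3}$$

*Proof.* Let $x^N_r(s)$ be the probability that an agent of rate $r$ wins on day $\lfloor Hs\rfloor$. This is an allocation, and $u_N(r)=U(r,x^N_r)$. An agent can imitate any other rate, so $U(r,x^N_{r'})\le u_N(r)+\epsilon_N$. In particular, $u$ is Lipschitz.

She can also conform until day $Hs$, and toss coins afterwards. By Lemma 1, she then wins with probability $1/2-o(1)$ on each remaining day before $\lceil Hs_1\rceil$. So $x^N$ satisfies (3) up to $o(1)$ when $Hs$ is an integer, even with $s_1$ rounded up to a multiple of $1/H$. Between two such values of $s$ the left side is monotone, so the bound holds for all $s$.

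All these relations are linear in $x^N$. They pass to a weak-* limit point, first for countable dense sets of the parameters, and then for all values by continuity. ∎

This proves the first part of Theorem 3. The next lemma is in the spirit of the Bulow–Rogoff argument against lending to a debtor who can walk away [10]; see also [4].

**Lemma 3.** *Let $y_r(s)$ be bounded, with $\int_s^\infty\rho(r,\sigma)y_r(\sigma)\,d\sigma\ge0$ for almost every $r$ and all $s$. Put $\bar y=\int y_r\,dF$. Then*
$$\int U(r,y_r)\,dF\le\frac{r_+}{r_-}\,U(r_-,\bar y).$$

*Proof.* The function $v(s)=\int_s^\infty2^{-r(\sigma-s)}y_r(\sigma)\,d\sigma$ is bounded and nonnegative. So
$$v'=(r\ln2)v-y_r\ge(r_-\ln2)v-y_r .$$
Multiply by $2^{-r_-s}$ and integrate. This gives $v(0)\le\int2^{-r_-s}y_r\,ds$, and hence $U(r,y_r)\le(r_+/r_-)U(r_-,y_r)$. Now average over $r$. ∎

*Proof of Theorem 2.* Take $y_r=x_r-\frac12 1_{s<s_1}$. By (3),
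$$U(r,y_r)=u(r)-\tfrac12(1-2^{-rs_1})\ge0 .$$
Also $\bar y\le\frac12 1_{s\ge s_1}$. By Lemma 3, the average of $U(r,y_r)$ is at most $(r_+/2r_-)2^{-r_-s_1}$. Let $s_1$ increase to $1/h$. ∎

Lemma 3 also shows the cost of forbidding traps. In [2], a strategy is preferred to random choice only if agents in every state do at least as well under it. Suppose merely that, for every rate and date, the expected discounted future pay-off is at least $W_{rand}$. Taking $y_r=x_r^N-W_{rand}$ gives
$$\int(u_N-W_{rand})\,dF\le\frac{r_+}{r_-}\Big(\frac MN-W_{rand}\Big)=O(N^{-1/2})\tag{4}$$
for every $H$. That requirement therefore removes the whole gain of order one.

## VI. The efficient outcome

Let $x^*$ be the allocation in which the agents with $r>1$ win for $s<1$, and those with $r<1$ win for $s>1$. It is waste-free and incentive-compatible, with pay-off $u^*$.

For $a=2^r/r$, we have $a\rho=2^{r(1-s)}\ln2$. This increases with $r$ when $s<1$, and decreases when $s>1$. So $x^*$ maximizes the weighted pay-off at each time, and $u^*$ is efficient.

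**Lemma 4.** *An incentive-compatible allocation with an efficient pay-off equals $x^*$ almost everywhere.*

The proof adapts two known ideas. One is Varian's observation that efficiency and absence of envy force equal incomes when tastes vary continuously [11]. The other is the checkerboard solution of capacity-constrained transport [12].

*Proof.* Let $x$ be such an allocation, with weight $a$. Let the "price" $p(s)$ be the lower median of $a(r)\rho(r,s)$ under $F$. It lies between two decaying exponentials. At each time,
$$\int a\rho\,x_r\,dF\le\int(a\rho-p)_+\,dF+p/2,$$
and some allocation gives equality. So $x$ is waste-free, and almost everywhere $x=1$ where $a\rho>p$, and $x=0$ where $a\rho<p$.

*All agents spend the same amount.* Put $c(r)=\int p\,x_r\,ds$. On a set of rates of full measure, $x_r$ maximizes $a(r)U(r,y)-\int py\,ds$ over schedules $y$. For $r,r'$ in this set, it follows that
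$$|c(r)-c(r')|\le(\sup a)\Big(\big[u(r)-U(r,x_{r'})\big]+\big[u(r')-U(r',x_r)\big]\Big),$$
both square brackets being nonnegative.

Let $g(r)$ be the derivative of $U(\cdot,x_r)$ at $r$, which is bounded. By Taylor's formula, the two brackets sum to
$$(r'-r)\big[g(r')-g(r)\big]+O\big((r'-r)^2\big).$$
Our set of rates is dense in $I$. So any two of its points can be joined within it by $n$ steps whose lengths are equal up to $O(n^{-2})$. The sum over these steps telescopes to $O(1/n)$. Thus $c$ is constant, and averaging gives $c=\frac12\int p\,ds$.

*The checkerboard.* Let $s^*$ divide the mass of $p$ into halves. Let $x'$ be the indicator of $(r-1)(s-s^*)<0$, and put $y=x'-x$. Then $\int y\,dF=0$ for almost every $s$, and $\int yp\,ds=0$ for almost every $r$.

Pointwise, $y\ln(a\rho/p)\le0$. Also $\ln(a\rho/p)$ equals $-(r-1)(s-s^*)\ln2$ plus a function of $r$ and a function of $s$. These last two terms integrate to zero against $yp\,ds\,dF$. Hence
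$$\iint-(r-1)(s-s^*)\,y\,p\,ds\,dF\le0 .$$
The integrand is nonnegative by the definition of $x'$, so $y=0$ almost everywhere. Finally, continuity of $u$ at $r=1$ requires $2^{-s^*}=1-2^{-s^*}$, which gives $s^*=1$. ∎

By Lemmas 2 and 4, an attainable efficient function must be $u^*$, and $x^*$ must then satisfy (3). If $h<1$, take $r>1$ and $s=1<s_1<1/h$. The left side of (3) is negative, a contradiction. This proves all of Theorem 1 except attainability for $h>1$.

## VII. Reaching the efficient outcome

Let $h>1$. The trap must be prepared while the borrowers are still winning. A borrower would like to sabotage the preparation, and a lender would like to make the borrowers look guilty. The strategy must deter both.

We fix large integers $Q$, $R$ and $L$, in that order, and then let $N\to\infty$. To *revert* means that everybody tosses coins for ever.

### A. The strategy

**Registration.** Agents whose rates lie in the lowest fraction $Q/(2Q-1)$ of $F$ are *lenders*. The rest are *borrowers*. Each lender joins one of $4Q^2$ teams at random. On average, the borrowers fall short of $N/2$ by the size of $2Q$ teams.

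On the first $4Q^2+1$ days, the teams and then the borrowers go to A in turn. The agents revert if these attendances do not sum to $N$, or if one differs from its mean by more than $N^{2/3}$.

Let $W$ consist of all teams except $2Q$. Its excess is typically $O(\sqrt N)$. Set aside $Q+3$ disjoint *pairs* of teams, each with one team inside $W$ and one outside.

**Loan.** Until day $H$, the borrowers go to A. Lenders go to B, except as follows.

Balancing steps on $W$ are made in blocks of $b=\lceil\tau/(Q-1)\rceil$ days, each followed by an audit day. Each block uses a fresh pair, and only members who have not yet moved take part in a step. A member goes to A on the day she moves. If she does not move, she goes to A on the audit day. The total attendance at A over these $b+1$ days is therefore known in advance.

- If the total is correct, the block is accepted.
- If it is too high, the agents revert.
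- If it is too low, the moves of the block are cancelled. A second cancellation starts the *pursuit* described below.

Balancing ends when $Q$ blocks have been accepted. After that, and until day $H$, any excess attendance at A makes the agents revert. Since $h>1$, for large $Q$ we have
$$4Q^2+1+(Q+1)(b+1)\le H .\tag{5}$$

**Repayment.** Divide the teams into $Q$ equal sections. From day $H$, time runs in cycles of $Q$ days. On the $j$-th day of a cycle, the borrowers and section $j$ go to A. The other lenders go to B, and win.

If the attendance at A falls short on two days of one cycle, the trap is *closed*. From then on, $W$ goes to B and everybody else to A.

**Pursuit.** Suppose this starts on day $t_0$, after $i$ accepted blocks. Make two copies $W_1,W_2$ of the current set $W$, and give them fresh pairs $P_1,P_2$.

Balance $W_1$, and then $W_2$, for at most $(Q-1-i)b$ days each. On each day the updated set goes to B and everybody else to A, so its excess can be read from the attendance. Stop balancing a set as soon as this reading has modulus at most $R$. By (5), all this takes at most $2(H-t_0)$ days.

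Then make up to $L$ independent trials. In each, every unmoved member of $P_1$ and $P_2$ moves tentatively with probability $1/N$, giving sets $W_1',W_2'$. Put $Y_j=W_j'\cap P_j$. On one day only $Y_1\cup Y_2$ goes to A, and on the next only $Y_1\cup(P_2\setminus Y_2)$.

If these two attendances, each possibly too high by one, imply that some $|W_j'|=M$, the trap is closed with that set. If all trials fail, the agents revert.

All steps are computed from the attendances as though nobody cheated. The agents also revert if a computed excess exceeds $N^{2/3}$ in modulus. One cheat changes each attendance by at most one, so by Chebyshev's inequality this has probability $o(1)$, whatever she does. The same holds for reverting because of unusual group sizes. We ignore these events.

### B. The gain from cheating

If everybody conforms, a borrower gets $1-2^{-r}+o(1)$, and a lender gets $(1-1/Q)2^{-r}+o(1)$. For large $Q$, this is uniformly close to $u^*$. It remains to show that a cheat X gets at most slightly more than $u^*(r)$.

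If she spoils the registration, she gets at most $1/2+o(1)$. Otherwise she has attended exactly once, and is registered as a lender or as a borrower.

**X is registered as a lender.** She is due at A in at most one block, and only once per repayment cycle. So she can neither start the pursuit nor close the trap.

During the loan, A is the minority. If she never causes an excess attendance, she wins $O(Q^2)$ days before day $H$, and gets at most $2^{-r}+o(1)$. If she causes one, the agents revert within $b+1$ days, and she gets at most $1/2+O(1/Q)+o(1)$.

**X is registered as a borrower.** During the loan she can only lower the attendance at A. Hence every accepted block is undisturbed.

She can choose which blocks to cancel, in at most $(Q+2)^2$ ways. For each such choice, consider the undisturbed balancing process that uses only the retained pairs, with the same private random numbers. The actual $W$ follows one of these processes, and each of them obeys (2).

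So the probability that there is no pursuit and $|W|\ne M$ on day $H$ is $o(1)$. If $|W|=M$, she wins at most once per cycle before the cycle in which the trap closes, and never after it closes. Without a pursuit she therefore gets at most $1-2^{-r}+O(1/Q)+o(1)$.

During a pursuit, each reading exceeds the true excess $e$ by 0 or 1. The numbers of unmoved agents are known to within $O(\tau)$. So the next excess $e'$ is a shifted binomial, up to sign, with mean of modulus at most 2 and variance between $R/2$ and $|e|+2$.

She wins at A only if $e'\ge1$, and at B only if $e'\le-1$. By the Berry–Esseen theorem, she wins each of these days with probability at most $1/2+O(R^{-1/2})$.

Also $\mathbb E|e'|\le\sqrt{|e|}+4$. By Jensen's inequality, a bound $D+7$ on the mean modulus of the excess becomes $\sqrt D+7$ after one step. On the event that the pursuit starts after $i$ accepted blocks, (2) lets us begin with $D=(Q+2)^2N^{2^{-ib}}$. Since $(Q-1)b\ge\tau$, the final value of $D$ is at most $2(Q+2)^2$. So both sets reach $|e|\le R+1$, except with probability $C_Q/R$, where $C_Q$ depends only on $Q$.

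Now consider a trial. Suppose two values of $(|Y_1|,|Y_2|)$ are both compatible with the attendances, and differ by $(d_1,d_2)$. Then $|d_1+d_2|\le1$ and $|d_1-d_2|\le1$, so they are neighbours on the square lattice. No three sites are mutual neighbours. Hence at least one of $|Y_1|,|Y_2|$ is determined, and with it the corresponding $|W_j'|$.

The trial therefore succeeds whenever both sets have size $M$. This has probability bounded below in terms of $Q$ and $R$. For large $L$, she is thus trapped for ever with probability close to one.

Put $y=\lambda^{H-t_0}$. Apart from arbitrarily small errors, her pay-off is at most
$$1-\lambda^{t_0}+\lambda^{t_0}\,\frac{1-y^2}{2}\;\le\;1-\lambda^{t_0}y\;=\;1-2^{-r}.$$
Sabotage doubles the time needed to finish the trap, but it halves her winning rate meanwhile.

All errors are uniform in $r$. Letting $Q,R,L$ grow slowly enough with $N$ completes the proof of Theorem 1. ∎

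## VIII. Exact equilibria for long horizons

We now take $h=\infty$ and prove the converse part of Theorem 3. Any $O(\tau)$ days now have weight $o(1)$. The task is to make every choice exactly optimal, including the moves in the balancing steps.

### A. A finite menu

**Lemma 5.** *Let $u$ be the pay-off of a waste-free incentive-compatible allocation, and let $\epsilon>0$. There are $0<c<1/6$ and step functions $y_1,\dots,y_K$, with values in $[c,1-c]$ and $J$ common periods of constancy, such that:*

1. *all but finitely many rates have a unique favourite $y_k$;*
2. *the fractions $f_k$ that favour $y_k$ are positive, and $\sum_kf_ky_k=1/2$;*
3. *$\bar u(r)=\max_kU(r,y_k)$ satisfies $|\bar u-u|\le\epsilon$ and $\bar u\ge1/2+c$.*

*Proof.* Averaging $U(r,x_{r'})\le u(r)$ over $r'$ gives $u\ge1/2$.

Put $g_r(s)=\sqrt r\,2^{-rs}$. Then $U(r,g_{r'})=r\sqrt{r'}/(r+r')$ has a strict maximum at $r'=r$. So
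$$\tfrac12+\Big(g_r-\int g_{r'}\,dF(r')\Big)\Big/\big(4\sqrt{r_+}\big)$$
is waste-free and incentive-compatible, with values in $[1/4,3/4]$ and pay-off above $1/2$. By mixing in a little of it, we may assume $2c\le x\le1-2c$ and $u\ge1/2+2c$.

Let $\xi$ be small. Average $x$ over short intervals $I_k$ of rates and over short periods of time, using the value $1/2$ after a large time. We get step functions with $U(r,y_k)\le u(r)+\xi$ on $I$, and $U(r,y_k)\ge u(r)-\xi$ on $I_k$.

Perturb them slightly so that no two differ by a constant. By analyticity, any two then tie at only finitely many rates, even after constants are added. Hence
$$\Psi(\alpha)=\int\max_k\big[U(r,y_k)+\alpha_k\big]dF-\sum_kF(I_k)\alpha_k$$
is continuously differentiable. Its $k$-th derivative is $f_k-F(I_k)$, where $f_k$ is the fraction favouring $y_k+\alpha_k$.

Since $\Psi\ge\Psi(0)-2\xi$, a minimizer of $\Psi+\sqrt\xi\,\|\alpha\|_\infty$ has $\|\alpha\|_\infty\le2\sqrt\xi$ and $\sum_k|f_k-F(I_k)|\le\sqrt\xi$.

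Add these constants, and discard the schedules with $f_k=0$. Finally, subtract from all schedules the common function $\sum_kf_ky_k-1/2=O(\sqrt\xi)$. This changes nobody's favourite. ∎

### B. The strategy

Given the menu, choose small constants $\beta$ and $\nu$, with $1/\nu$ a power of two, and then a much smaller $\eta$. Call a rate *decided* if its favourite schedule beats all others by $\gamma$. Choose $\gamma>0$ so that the undecided rates have mass at most $\eta^2$. Then take $Q$ large, $R$ much larger, and finally $N$ large.

Put $T=\lceil2\tau\rceil$, and choose $\Lambda=2^d$ with $10JQT\le\nu\Lambda\le20JQT$. An agent goes to B unless told otherwise.

**Stage 1: labels.** Everybody tosses coins for $2d$ days. An agent's label $\ell\in\{0,\dots,\Lambda-1\}$ is the bitwise sum, modulo 2, of her first $d$ choices and the parities of the last $d$ attendances. The parities form a jointly controlled lottery [13], which no single agent can bias.

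The labels then go to A in turn, one per day. The stage is repeated if some count differs from $N/\Lambda$ by more than $N^{2/3}$. Agents whose labels are multiples of $1/\nu$ are *brokers*. The others are *traders*.

**Stage 2: declarations.** Each trader label is given $K$ days. A member declares schedule $y_k$ by going to A on the $k$-th of these days only. The agents revert if the fraction of undeclared members who appear on that day differs from $f_k/(f_k+\dots+f_K)$ by more than $\eta$.

**Stage 3: traps.** We form a set $W_{jq}$ for each period $j$ and each $0\le q<Q$. Let $\pi$ be the fractional part of $\ell/\Lambda+q/Q$. A trader who declared $y_k$ belongs to $W_{jq}$ if $\pi$ is less than the value of $y_k-\nu/4$ in period $j$. Broker labels are then added in increasing order of $\pi$, until the size is as close to $M$ as possible.

The traders in the set number $[(1-\nu)(\frac12-\frac\nu4)+O(\eta)]N$. So between 70 and 80 percent of the brokers are included.

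Each set in turn now gets $T$ rounds. A round uses a fresh broker label, chosen by a fixed rule from the side that is too large (either side if the excess is zero). There are enough such labels. Each member moves across with a probability $p$, and this affects the current set only. The movers go to A on one day, and the other members on the next.

We define $p$ and a success probability $\sigma$ by backward induction. At the end, $\sigma=1$ if every set has size $M$, and $\sigma=0$ otherwise. Before a round, $p\in[0,1]$ maximizes the expected next value of $\sigma$. We set $\sigma$ equal to this maximum if it is at least $\sigma_0=1/(28\sqrt R)$, and to zero otherwise. The agents revert as soon as $\sigma=0$.

To estimate $\sigma$, call a state *good* if all finished sets have size $M$, and the current set has $|e|\le\max(R,N^{(2/3)^i})$ after $i<T$ rounds. Consider plain balancing steps. By (1), the total probability of breaking this bound before it has fallen to $R$ is $O(R^{-1/3})$. A number of rounds of order $\tau$ then remains. Each hits zero with probability at least $1/(7\sqrt R)$, and breaks the bound with probability at most $1/R$.

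For large $R$, these steps thus stay in good states to the end with probability at least $\sigma_0$, from any good state. By backward induction, no good state is abandoned. The initial value is therefore
$$\sigma\ge1-O(JQR^{-1/3})-o(1).\tag{6}$$

**Stage 4: fees.** Everybody tosses coins in pairs of days, until both attendances of a pair are even. Let $\kappa$ be the number of pairs used, and put $b=\lfloor\beta H\rfloor$.

For the next $b$ days, all movers go to A. For the following $2b$ days, the non-movers of a round go to A if $\kappa\in E$. Here $E$ is a set of integers fixed before that round, and specified below. Those who go to A on these $3b$ days win.

**Stage 5: trade.** On the $t$-th day of this stage, with $t/H$ in period $j$, the set $W_{j,\,t\bmod Q}$ goes to A. This continues for ever, whatever the record.

The *free* choices are the coin tosses, the declarations, and moving or staying when $0<p<1$. Any other departure before Stage 5 is a *violation*. The agents revert as soon as the record shows that a violation has occurred.

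Both coin tossing and Stage 5 consist of one-day Nash equilibria. So the threats are credible, and nobody gains by deviating there.

### C. Incentives

We first treat the free choices, and then the violations.

**Coin tosses.** Whatever one agent does on these days, she wins each with probability $W_{rand}$. The $N$ labels remain independent and uniform, and the law of $\kappa$ is unchanged. She is therefore indifferent.

**Brokers.** Consider a round with $0<p<1$ and $n$ members. Their rates are still independent with distribution $F$, since none of their earlier choices depended on them.

The derivative of the expected next $\sigma$ with respect to $p$ is $n$ times the change in that expectation when a given member moves instead of staying. This derivative vanishes at the maximum. So her choice does not affect the probability of success. (The same first-order argument appears in [14].)

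Put $v=\lambda^b$ and $w_\kappa=\frac14(\frac34)^{\kappa-1}\lambda^{2\kappa}$, and define
$$\omega(r)=\sum_{\kappa\in E}w_\kappa\Big/\sum_{\kappa\ge1}w_\kappa .$$
The two fees are worth $1-v$ and $v(1-v^2)$ at the start of the fee days. So her gain from moving is a positive multiple of
$$1-\omega(r)\,v(1+v)+\zeta(r).\tag{7}$$

Here $\zeta$ accounts for the remaining $O(\tau)$ days of Stage 3, and for her membership of one set $W_{jq}$, which is used at most once in $Q$ days. It does not depend on $E$. Since $\sigma\ge\sigma_0$, both $\zeta$ and $\zeta'$ are $O(1/(\beta Q))+o(1)$. Also $\omega'=O(1/H)$, uniformly in $E$.

Let $r_p$ be the rate exceeded with probability $p$. Expression (7) vanishes at $r_p$ for a value of $\omega(r_p)$ close to $1/2$. The $w_\kappa$ form a geometric sequence with ratio greater than $1/2$, so a greedy choice of $E$ gives this value exactly.

The derivative of (7) is then at least $\beta/2-O(1/(\beta Q))-o(1)$, which is positive. Thus moving is optimal precisely for $r\geq r_p$. The members move independently with probability $p$, as required.

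**Traders.** Let decided traders declare their favourite. A *plan* for an undecided trader specifies when to declare, given her label, the label counts and the record of Stage 2. There are finitely many plans.

The value of each plan is continuous in $r$, and is a polynomial in the distribution of the others' plans. By Kakutani's theorem, there is a measurable, possibly mixed, assignment of plans to undecided rates in which each plan is optimal against the resulting distribution.

Given the record, the undeclared members of a label act independently. Since the undecided mass is at most $\eta^2$, each appears with a probability within $\eta/2$ of the target. So from any point of Stage 2, the probability of reverting in that stage is $o(1)$, whatever one trader declares.

Put $\delta=1/Q+JQR^{-1/3}$. By (6), the value of declaring $y_k$, at any point of Stage 2, is
$$2^{-3\beta r}\big[U(r,y_k)-\nu/4\big]+O(\delta)+o(1).\tag{8}$$
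As $\delta\ll\gamma$, it is indeed optimal for decided traders to declare their favourite.

**Violations.** A single agent's violation leads to reversion within $O(\tau)$ days. In the roll call of Stage 1, attending other than once makes the total wrong. Attending once under a false label contradicts one of the first $d$ attendances. In Stages 2 and 3, the attendances for a label must sum to its known size. In Stage 4, and in rounds with $p=0$ or $1$, each attendance outside the coin days is known in advance.

So a violation yields at most $W_{rand}+o(1)$, counted from the day it is committed.

Even if she may violate later, a trader who declares $y_k$ gets at most $\max(U(r,y_k),\frac12)+O(\delta)+o(1)$. Compare this with (8) on each of her $K$ days. It follows that an optimizing trader always declares a schedule with
$$U(r,y_k)\ge\bar u(r)-O\big(K(\beta+\nu+\delta)\big)\ge\tfrac12+\tfrac{3c}4 .$$
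Every broker belongs to at least two thirds of the sets of each period.

Hence, at any date before Stage 5, an agent who commits no violation expects at least $1/2+c/2$ if the traps are completed, and $W_{rand}-o(1)$ otherwise. Completion has probability at least $\sigma_0$, which does not depend on $N$. So for large $N$ a violation is strictly worse.

The strategy is therefore an exact equilibrium. By (8), its pay-off is uniformly within $O(\beta+\nu+\delta)+o(1)$ of $\bar u$. Letting $\epsilon$ and these constants tend to zero slowly enough with $N$ proves Theorem 3. ∎

## IX. Summary and concluding remarks

We have analysed the minority game with private, continuously distributed time horizons, for large $N$. With a common horizon, coordination can add only $O(N^{-1/2})$ to the average pay-off. With unequal horizons it can add an amount of order one. The attainable efficient outcome is unique, and it depends on the distribution of horizons only through the median. It can be sustained when the median half-life exceeds $\log_2\log_2N$ days by a fixed factor, and not when it falls short by a fixed factor.

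Trapping states play a different role here than in [2]. Among identical agents they only make the outcome unfair. Among unequal agents they enforce repayment. Equation (4) shows that protecting every agent at every date removes the gain from trade.

The gain is in discounted pay-off, and the number of daily winners never exceeds $M$. The results are asymptotic, and $\log_2\log_2N$ grows very slowly, so they do not predict a sharp change at moderate $N$.

Some questions remain. For $1<h<\infty$, our equilibria allow a vanishing gain from cheating, and we have not shown that their threats are credible. We have not treated the critical point $h=1$, nor found the best attainable pay-off for $0<h<1$. By Theorem 2, the average gain over random choice vanishes faster than any power of $h$ as $h\to0$.
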